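# Cryptographic hardness of half-space methods on the manifold of positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subgradient extragradient and cutting-plane methods replace a convex set by half-spaces that contain it. In Euclidean space, such half-spaces suffice to locate the set in polynomial time. We prove that this fails on the Hadamard manifold of $n\times n$ positive definite matrices, assuming that there are pseudorandom functions in $\mathrm{NC}^1$, as there are if factoring Blum integers is hard. Under this assumption, no randomized Turing machine running in time polynomial in $n$ and $\log(1/\varepsilon)$ can find a point within distance $\varepsilon$ of a geodesic ball of radius $\varepsilon$ near the identity, given by a weak separation oracle. Under the same assumption, no such machine finds $\varepsilon$-solutions of oracle-given Lipschitz variational inequalities that have a Minty solution. The Euclidean version of the latter problem is also solvable in polynomial time.

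Keywords: Equilibrium problem, Hadamard manifold, Half-space, Separation oracle, Minty condition.
2020 MSC: Primary 90C60; Secondary 90C33, 68Q17.

## 1. Introduction

An equilibrium problem asks for a point $x^*$ of a convex set $K$ such that $f(x^*,y)\ge0$ for all $y\in K$. Convex feasibility problems, metric projections and variational inequalities are special cases. The costly part of an algorithm for such problems is often a subproblem over $K$. The subgradient extragradient method of Censor, Gibali and Reich [5] therefore replaces $K$, in one of its two steps, by a half-space containing it. Ali-Akbari [1] formulated this method on Hadamard manifolds, using the sets
$$\{y:\ \langle v,\exp_x^{-1}y\rangle\le0\}.\tag{1.1}$$
These are not convex in general (see [17]). We ask whether they can nevertheless stand in for convex sets at a reasonable computational cost.

In Euclidean space they can. The ellipsoid method locates a convex body from separating half-spaces in time polynomial in the dimension and in $\log(1/\varepsilon)$ [10]. Anagnostides, Farina, Sandholm and Zhang [2] combined it with an extragradient step and obtained the same complexity for Lipschitz variational inequalities with a Minty solution. The Minty condition is the only consequence of pseudomonotonicity used in the convergence argument of [1].

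On Hadamard manifolds, Rusciano [17] proved that the sets (1.1) admit centerpoints. Consequently, polynomially many half-spaces suffice if computation is free. He singled out the positive definite matrices as the most interesting case for an efficient method. Criscitiello, Martínez-Rubio and Boumal [8] gave an ellipsoid method in constant curvature and asked for a polynomial method for convex minimization in general, again emphasizing this manifold. A recent preprint [19] announces such a method for locally symmetric manifolds. The negative results in [6, 7, 9] concern the effect of curvature on the number of queries and on barrier functions. They do not exclude a polynomial cutting-plane method on a ball of radius one.

We exclude such a method on the manifold $\mathcal P_n$ of positive definite matrices, assuming that pseudorandom functions exist in $\mathrm{NC}^1$. Under this assumption, neither of the following can be done by a randomized Turing machine in time polynomial in $n$ and $\log(1/\varepsilon)$:

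* approximately locating a ball of radius $\varepsilon$ from separating half-spaces (Theorem 4.2);
* finding an $\varepsilon$-solution of a Lipschitz variational inequality with a Minty solution, on a fixed and known convex set (Theorem 4.3).

By [17], counting oracle calls cannot prove these results, which explains the computational assumption. We make no claim about convex minimization, or about pseudomonotone problems on a known set, because our half-spaces need not come from such problems. In particular, there is no conflict with [19]. What follows is that a polynomial method on $\mathcal P_n$ must use more about its half-spaces than the fact that they contain a small ball around the solution.

The proof makes the geometry perform a computation. After a rescaling, blocks of $\exp_X^{-1}P$ are sums of products of blocks of $X$ and $P$. We hide a branching program in $P$ that reads a counter from $X$ and outputs pseudorandom vectors. The oracle can then lead an algorithm through a superpolynomial number of counter values, and every half-space that it returns contains a ball around $P$.

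Several ingredients have precedents. Matrix products simulate circuits by Barrington's theorem [3], and Kilian [13] concealed such products by randomization. Kearns and Valiant [12] derived hardness of learning from cryptography. Revealing hidden directions one at a time is standard in oracle lower bounds [15, 18].

Section 2 collects the tools. Section 3 constructs the oracle, and Section 4 proves the lower bounds.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius product and norm, and $\|\cdot\|_{op}$ for the operator norm. With the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$, the set $\mathcal P_n$ is a Hadamard manifold [4], and
$$F(X,Y):=\exp_X^{-1}Y=X^{1/2}\log(X^{-1/2}YX^{-1/2})X^{1/2}.$$
A symmetric matrix $G$ represents the tangent vector $XGX$, whose length is $|G|_X=\|X^{1/2}GX^{1/2}\|$. The corresponding half-space (1.1) is $\{Y:\langle G,F(X,Y)\rangle\le0\}$.

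**Definition 2.1.** A symmetric matrix $G\ne0$ is an *$\varepsilon$-cut* at $X$ for $P$ if $\langle G,F(X,P)\rangle\le-\varepsilon|G|_X$.

In this case $d(X,P)\ge\varepsilon$. Moreover, the half-space contains the closed ball $\bar B(P,\varepsilon)$, because $\exp_X^{-1}$ is nonexpansive.

For square matrices $A,B$, not necessarily symmetric, put
$$\Psi(A,B)=B-A-\int_0^1s\,(B-A)\bigl(I+(1-s)A+sB\bigr)^{-1}(B-A)\,ds\tag{2.1}$$
whenever the inverses exist.

**Lemma 2.2.**

1. *If $I+A$ and $I+B$ belong to $\mathcal P_n$, then $F(I+A,I+B)=\Psi(A,B)$.*
2. *Expand $\Psi=B-A+\sum_wc_w\,w(A,B)$, where $w$ runs over words of length at least two. Then $\sum_w|c_w|\,w(a,b)\le(a+b)^2$ for scalars $a,b\in[0,\frac12]$.*
3. *Let $A,B$ be strictly block upper triangular, $Z_s=(I+(1-s)A)^{-1}$ and $S_s=I+sAZ_s$. Then*
$$\Psi(A,B)-\Psi(A,0)=\int_0^1S_s\,B(I+sZ_sB)^{-1}S_s\,ds.\tag{2.2}$$

**Proof.** Put $X=I+A$, $\Delta=B-A$ and $Y_s=(X+s\Delta)^{-1}$. Then
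$$\Delta-s\Delta Y_s\Delta=XY_s\Delta=s^{-1}(X-XY_sX).$$
Part 1 follows from $\log T=\int_0^1(I+s(T-I))^{-1}(T-I)\,ds$ with $T=X^{-1/2}(I+B)X^{-1/2}$. Part 2 follows by expanding the inverse in (2.1) as a geometric series. For part 3, use $Z_s-Y_s=sZ_sB(I+sZ_sB)^{-1}Z_s$ and $XZ_s=Z_sX=S_s$. □

Let $E$ be a Euclidean space and $M\ge2$. For a matrix $c$ on $E$ and a matrix $Y$ on $E\otimes\mathbb R^M$, define
$$\iota(c)=M^{-1/2}\,c\otimes I_M,\qquad \widehat Y=M^{-1/2}\operatorname{tr}_MY,$$
where $\operatorname{tr}_M$ is the partial trace over $\mathbb R^M$. The map $\iota$ is a Frobenius isometry, and $Y\mapsto\widehat Y$ is its adjoint. By the Cauchy–Schwarz inequality,
$$\|\widehat{YY'}\|\le M^{-1/2}\|Y\|\,\|Y'\|.\tag{2.3}$$

**Lemma 2.3.** *Let $Q:W\to\mathbb R^M$ be a uniformly random linear isometry, and let $U=I_E\otimes Q$. For every fixed $Y$ and $p\ge2$, with probability at least $1-e^{-p}$,*
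$$\|U^TYU-M^{-1/2}\,\widehat Y\otimes I_W\|\le 11\,p\,(\dim W)\,\|Y\|/M.$$

**Proof.** Let $H$ be a traceless $M\times M$ matrix, and let $q,q'$ be columns of $Q$, possibly equal. We claim that $\|q^THq'\|_{L^p}\le4p\|H\|/M$. Let $g,g'$ be independent standard Gaussian vectors. Quadratic polynomials in Gaussian variables satisfy $\|\cdot\|_{L^p}\le(p-1)\|\cdot\|_{L^2}$ [11, Chapter 5].

If $H$ is symmetric, write $g^THg=|g|^2\,q^THq$, where the two factors are independent. This gives $\|q^THq\|_{L^p}\le\sqrt2\,p\|H\|/M$. Polarization with the vectors $(q\pm q')/\sqrt2$ gives the same bound for distinct columns.

If $H$ is antisymmetric, then $q^THq=0$. For distinct columns, Gram–Schmidt orthogonalization gives $g^THg'=\rho\,q^THq'$, where $\rho$ is independent of $(q,q')$ and $\mathbb E\rho^2=M(M-1)$. The same bound follows, and this proves the claim.

Apply the claim to the traceless parts of the $M\times M$ blocks of $Y$. By Minkowski's inequality, the left side in the lemma has $L^p$ norm at most $4p(\dim W)\|Y\|/M$. Markov's inequality completes the proof. □

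**Proposition 2.4** (Barrington [3]). *Let a Boolean function have a circuit of fan-in two and depth $h$. There is a product of at most $4^h$ permutation matrices of order five, each depending on one input bit, which equals $I$ when the function is $0$ and the cyclic shift when it is $1$.*

A family of functions $g_z:\{0,1\}^\lambda\to\{0,1\}$, with a random index $z$, is *pseudorandom* against a class of algorithms if no algorithm in the class, given oracle access, distinguishes $g_z$ from a uniformly random function with advantage $1/2$ for all large $\lambda$. This is weaker than the usual definition. We consider two hypotheses.

**(H1)** Some family whose members have fan-in two circuits of depth $O(\log\lambda)$ is pseudorandom against randomized polynomial time.

**(H2)** Some such family is pseudorandom against randomized time $2^{\lambda^\delta}$, for some $\delta\in(0,1)$.

By Naor and Reingold [14], (H1) holds if factoring Blum integers is hard. It also holds under the decisional Diffie–Hellman assumption.

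## 3. A hard separation oracle

**Definition 3.1.** In the problem $\mathrm{LOC}(n,\varepsilon)$, a point $P\in\mathcal P_n$ with $d(I,P)\le\frac12$ is hidden. Given a rational $X\in\mathcal P_n$, an oracle either returns an $\varepsilon$-cut at $X$ for $P$ or *accepts* $X$. It may accept only if $d(X,P)\le2\varepsilon$. The task is to output $X$ with $d(X,P)\le2\varepsilon$.

Thus the oracle is a weak separation oracle for $K=\bar B(P,\varepsilon)$, and the task is to come within $\varepsilon$ of $K$. Throughout, an oracle is a fixed function with rational answers. Their length is bounded by a sufficiently large fixed polynomial in $n$, $\log(1/\varepsilon)$ and the length of the query. A randomized Turing machine *solves* a problem if it succeeds with probability at least $2/3$ for every admissible oracle.

Fix integers $R\ge k\ge2$ and a power of two $N$, larger than a suitable absolute constant, such that
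$$N\ge(1000R)^k.\tag{3.1}$$
Put
$$m=N^{12},\qquad \eta_j=(1000R)^jN^{-5}\quad(0\le j\le k),\qquad M=N^{c_1}.$$
Then $\eta_k\le N^{-4}$. The even integer $c_1$ is an absolute constant, chosen in Lemma 3.4. The letter $\kappa$ denotes quantities bounded by $N^c$, where the absolute constant $c$ may change from line to line but does not depend on $c_1$.

### Keys and programs

A *table* is a list of *keys* $\xi_\nu\in\{\pm m^{-1/2}\}^m$, indexed by the *stages* $0\le\nu<N^k$. Set
$$\Xi_\nu=\begin{pmatrix}0&\xi_\nu^T\\ \xi_\nu&0\end{pmatrix}.$$
Let $i_1,\dots,i_k$ be the digits of $\nu$ in base $N$, the most significant first. Denote by $\nu[j,i]$ the number with digits $i_1,\dots,i_{j-1},i,0,\dots,0$. Then $\nu[j,i]\le\nu$ if and only if $i\le i_j$.

Let $D$ be the sum of $N$ copies of $\mathbb R^{m+1}$, with basis $e_{i,c}$ for $0\le i<N$ and $0\le c\le m$. Let $a_j^\nu$ be the block diagonal matrix on $D$ whose $i$-th block is $\Xi_{\nu[j,i]}$ for $i\le i_j$ and zero for $i>i_j$. It has operator norm one and involves only keys of index at most $\nu$.

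**Definition 3.2.** A table is *programmable* if, for each $2\le j\le k$, $0\le i<N$ and $1\le c\le m$, there are permutation matrices $\Pi_h(i')$ of order five, for $1\le h\le R$ and $0\le i'<N$, such that
$$\sqrt m\,(\xi_{\nu[j,i]})_c=(e_1-e_2)^T\,\Pi_1(i_{\sigma(1)})\cdots\Pi_R(i_{\sigma(R)})\,e_1\qquad\text{for all }\nu.\tag{3.2}$$
Here $\sigma(1),\sigma(2),\dots$ runs cyclically through $1,\dots,j-1$.

For level $j=1$ put $r=0$. For a level $j\ge2$ put $r=4R$ and $j_h=\sigma(\lceil h/4\rceil)$ for $1\le h\le r$. The next lemma computes all $N$ keys of level $j$ from approximations of the matrices of lower levels.

**Lemma 3.3.** *Let the table be programmable and $1\le j\le k$. There are Euclidean spaces $W_0,\dots,W_{r+1}$ of dimension at most $\kappa$, with $W_0=W_{r+1}=\mathbb R$, and linear maps $b_h:D\otimes W_{h+1}\to D\otimes W_h$ such that*
$$\Phi_j(a_1,\dots,a_r)=b_0(a_1\otimes I)b_1\cdots(a_r\otimes I)b_r$$
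*is block diagonal for all matrices $a_1,\dots,a_r$ on $D$. If $\|a_h-a^\nu_{j_h}\|_{op}\le\delta\le N^{-3}$ for some $\nu$ and all $h$, then:*

1. *the $i$-th block of $\Phi_j$ is within $52R\delta$ of $\Xi_{\nu[j,i]}$ in Frobenius norm, for every $i$;*
2. *every partial product $b_h(a_{h+1}\otimes I)\cdots b_{h'}$, $h\le h'$, has norm at most $\kappa$.*

**Proof.** For $j=1$ take $b_0=\bigoplus_i\Xi_{\nu[1,i]}$, which does not depend on $\nu$. Let $j\ge2$. With $e_{N,0}=0$, define
$$\chi_i(a,a')=(e_{i,0}-e_{i+1,0})^Taa'(e_{i,0}+e_{i+1,0}).$$
If $a=a'=a_{j'}^\nu$, this equals $1$ for $i=i_{j'}$ and $0$ otherwise. Perturbing $a$ and $a'$ by at most $\delta$ changes it by at most $6\delta$.

In (3.2), replace $\Pi_h(i_{\sigma(h)})$ by
$$\sum_{i'}\chi_{i'}(a_{4h-3},a_{4h-2})\,\chi_{i'}(a_{4h-1},a_{4h})\,\Pi_h(i').\tag{3.3}$$
The error in operator norm is at most $12\delta+36N\delta^2\le13\delta$. The product of the $R$ factors therefore changes by at most $26R\delta$, and the right side of (3.2) changes by at most $26\sqrt2R\delta$. Let $\Phi_j$ be obtained from $\bigoplus_i\Xi_{\nu[j,i]}$ by making this replacement in every nonzero entry. Each block has $2m$ such entries, each with the factor $m^{-1/2}$, so part 1 holds.

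We now factor $\Phi_j$. Let $\mathcal I$ be the set of triples $(i,c,c')$ with exactly one of $c,c'$ equal to zero. These index the nonzero entries. Put $V=\mathbb R^{\mathcal I}\otimes\mathbb R^5$ and $W_1=\dots=W_r=V\otimes\mathbb R^N$. Let $\Pi_h(i')$ act on $V$ as the direct sum of the matrices belonging to the different entries. For $z\in V$, define
$$J^\pm(z\otimes e_{i'})=(e_{i',0}\pm e_{i'+1,0})\otimes z\otimes e_{i'},\qquad \Gamma z=\sum_{i'}z\otimes e_{i'},\qquad \Sigma_h(z\otimes e_{i'})=\Pi_h(i')z.$$
The direct sum of the matrices (3.3) equals
$$\Sigma_h\,(J^-)^T(a_{4h-3}a_{4h-2}\otimes I)J^+\,(J^-)^T(a_{4h-1}a_{4h}\otimes I)J^+\,\Gamma.\tag{3.4}$$
Multiply these operators for $h=1,\dots,R$. Compose on the right with $e_{i,c'}\mapsto\sum_ce_{(i,c,c')}\otimes e_1$, and on the left with
$$e_{(i,c,c')}\otimes y\mapsto m^{-1/2}\bigl((e_1-e_2)^Ty\bigr)e_{i,c}.$$
The result is $\Phi_j$. The constant factors before, between and after the $a_h$ define the maps $b_h$.

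A partial product consists of consecutive complete factors (3.4), whose product has operator norm at most $3$, and a bounded number of other factors of norm at most $\kappa$. This proves part 2. □

### The hidden point

A *gadget* of level $j$ is defined recursively. It is an interval of integers with marked points $x_0<x_1<\dots<x_{2r+1}$, the first and last being its endpoints, such that:

* $x_{2h+1}=x_{2h}+1$ for $0\le h\le r$; we call $(x_{2h},x_{2h+1})$ its $h$-th *step*;
* $[x_{2h-1},x_{2h}]$ is a gadget of level $j_h$ for $1\le h\le r$; we call it the $h$-th *child*.

Let $[0,\ell]$ be a gadget of level $k$. From now on, "gadget" means this one or one of its descendants. Every level occurs, and induction gives $\ell\le(12R)^{k-1}<N$. Every position $0,\dots,\ell$ is an endpoint of exactly one gadget. Every pair $(x,x+1)$ is a step of exactly one gadget, and adjacent pairs belong to different gadgets. This layout does not depend on the table.

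Put $E=\mathbb R^{\ell+1}\otimes D$ and $\mathbb R^n=E\otimes\mathbb R^M$, so that $n=N^{O(1)}$. Matrices are divided into blocks $Y_{uv}$ according to the positions $u,v$. For a gadget $\gamma=[u,v]$ of level $j(\gamma)$, write $Y_\gamma=Y_{uv}$. Denote by $[c_\gamma]$ the matrix on $E$ with blocks $c_\gamma$ at these places and zero elsewhere. Define
$$A^\nu=\iota[a^\nu_{j(\gamma)}].$$
Since no two gadgets share an endpoint,
$$(A^\nu)^2=0,\qquad\|A^\nu\|_{op}\le M^{-1/2},\qquad\|A^\nu\|\le N.\tag{3.5}$$

Let the table be programmable. For each gadget $\gamma$, take its own copies $W_{\gamma,h}$ of the spaces in Lemma 3.3, and identify $W_{\gamma,r+1}$ with $W_{\gamma,0}$. Let $W$ be the orthogonal sum of the spaces $W_{\gamma,h}$ over all $\gamma$ and $0\le h\le r$. Put
$$\beta_r=\int_0^1(4s(1-s))^r\,ds\ge\frac1{2r+1}.$$

Define a matrix $b$ on $E\otimes W$ as follows. Its block at the $h$-th step of $\gamma$ is $b_0/\beta_r$ if $h=0$ and $4b_h$ if $h\ge1$. This block maps $D\otimes W_{\gamma,h+1}$ into $D\otimes W_{\gamma,h}$ and vanishes on the other summands. All remaining blocks are zero. Adjacent steps belong to different gadgets, so $b^2=0$.

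With $Q$ and $U$ as in Lemma 2.3, set
$$B=\sqrt M\,UbU^T,\qquad P=I+t(B+B^T),$$
where
$$\theta=4^N,\qquad t=\theta^{-N-1},\qquad\varepsilon=t^N.$$
Since $\|B\|=N^{O(1)}$, we have $P\in\mathcal P_n$ and $d(I,P)\le\frac12$. Also $\log(1/\varepsilon)=O(N^3)$.

If $\gamma$ has children $\gamma_1,\dots,\gamma_r$, write $\Phi_\gamma(A)=\Phi_{j(\gamma)}(\widehat A_{\gamma_1},\dots,\widehat A_{\gamma_r})$. The next lemma shows that $\Psi$ evaluates all these programs at once, when it is tested against a matrix independent of $Q$.

**Lemma 3.4.** *The constant $c_1$ can be chosen so that the following holds. Fix $G$ with $\|G\|=1$, and fix a strictly block upper triangular $A$ with $\|A\|_{op}\le\frac12$ and $\|A\|\le2N$. Suppose that $\|\widehat A_\gamma-a^\nu_{j(\gamma)}\|_{op}\le N^{-3}$ for some $\nu$ and all $\gamma$. Then, with probability at least $1-e^{-N}$ over $Q$,*
$$\bigl|\bigl\langle G,\ \Psi(A,B)-\Psi(A,0)-\iota[\Phi_\gamma(A)]\bigr\rangle\bigr|\le\eta_0/16.$$

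**Proof.** Apply Lemma 2.3 with $p=2N$ to the matrices $A^a$ with $1\le a\le\ell$, and $A^aG^TA^{a'}$ with $0\le a,a'\le\ell$. All these estimates hold with probability at least $1-2N^2e^{-2N}\ge1-e^{-N}$. Except for $A$ and $G^T$, each of these matrices $Y$ is a product of two matrices of norm at most $\kappa$. Hence $\|U^TYU\|\le\kappa/M$ by (2.3).

The matrices $Z_s$ and $S_s$ are polynomials in $A$ of degree at most $\ell$, with constant term $I$ and coefficients bounded by one. Thus, uniformly in $s\in[0,1]$,
$$\begin{aligned}U^TZ_sU&=I-(1-s)M^{-1/2}\widehat A\otimes I+O(\kappa/M),\\ U^TS_sG^TS_sU&=M^{-1/2}\widehat G^T\otimes I+O(\kappa/M).\end{aligned}\tag{3.6}$$
By (2.2),
$$\langle G,\Psi(A,B)-\Psi(A,0)\rangle=\sqrt M\int_0^1\operatorname{tr}\bigl(T_s\,U^TS_sG^TS_sU\bigr)\,ds,\tag{3.7}$$
where $T_s=b\,(I+s\sqrt M\,U^TZ_sU\,b)^{-1}$.

In the finite geometric series for $T_s$, every factor $U^TZ_sU$ stands between two factors $b$. Since $b^2=0$, its identity term can be deleted. Therefore
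$$T_s=T_s^0(I+\mathcal E_sT_s^0)^{-1},\qquad T_s^0=\sum_{a\ge0}b\,\bigl(s(1-s)(\widehat A\otimes I)\,b\bigr)^a,\qquad\|\mathcal E_s\|\le\kappa M^{-1/2}.\tag{3.8}$$

The matrix $\widehat A\otimes I$ preserves each summand of $W$. Hence, in a nonzero term of $T_s^0$, the $h$-th step of a gadget can be followed only by its $(h+1)$-st step. The last step cannot be followed by the first, because $\widehat A$ is upper triangular. The block of $\widehat A$ between two successive steps is the block of the corresponding child.

Consequently the terms of $T_s^0$ are the partial products of Lemma 3.3, multiplied by a power of $4s(1-s)\le1$ and by $4$ or $1/\beta_r$. This gives $\|T_s^0\|\le\kappa$. For large $c_1$, (3.8) then gives $\|T_s-T_s^0\|\le\kappa M^{-1/2}$.

The product of steps $h,\dots,h'$ of $\gamma$ maps $D\otimes W_{\gamma,h'+1}$ into $D\otimes W_{\gamma,h}$. Its partial trace over $W$ vanishes unless $h=0$ and $h'=r$. By the choice of $\beta_r$,
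$$\int_0^1\operatorname{tr}_WT_s^0\,ds=[\Phi_\gamma(A)].$$
Together with (3.6), this shows that (3.7) equals $\langle\widehat G,[\Phi_\gamma(A)]\rangle+O(\kappa M^{-1/2})$. Choose $c_1$ so large that the error is at most $\eta_0/16$, and also $M\ge\max\{\dim W,4N^6\}$. □

### The proposed cuts

We divide the space of strictly block upper triangular matrices on $\mathbb R^n$ into orthogonal subspaces, called *cells*.

* For each gadget $\gamma$ and each $i<N$, the *key cell* $(\gamma,i)$ is the image under $\iota$ of the matrices supported on the $i$-th diagonal block within block $\gamma$. Its *tolerance* is $\eta_{j(\gamma)}$. We identify it isometrically with the space of $(m+1)\times(m+1)$ matrices.
* For each $u<v$, the *remainder cell* is the orthogonal complement, within block $(u,v)$, of any key cells it contains. Its tolerance is $\eta_0$.

There are at most $N^2$ cells. A cell in block $(u,v)$ has *span* $v-u$. We say that $A$ *detects* the index $\mu$ if its component $c$ in some key cell satisfies $\langle c,\Xi_\mu\rangle>\frac14\eta_0\|c\|$.

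For $0<\tau\le1$, put $\omega(u,v)=\max\{|u-v|,1\}$ and
$$\|Y\|_\tau^2=\sum_{u,v}\tau^{-2\omega(u,v)}\|Y_{uv}\|^2.$$
This norm is submultiplicative, because $\omega$ satisfies the triangle inequality.

**Algorithm 3.5** (the proposal at a rational point $X$).

**Step 1.** *If $\|X-I\|>\frac18$, propose $I-X^{-2}$ and stop.*

**Step 2.** *If $\|X-I\|_{\theta t}>\frac18$, find a power of two $\tau\in(\theta t,1]$ with $\|X-I\|_\tau\le\frac18<\|X-I\|_{\tau/2}$. Propose the matrix with blocks $\tau^{-2\omega(u,v)}(X-I)_{uv}$ and stop.*

**Step 3.** *Let $A$ be strictly block upper triangular, with $A_{uv}=t^{-(v-u)}X_{uv}$ for $u<v$. Let $\nu$ be the largest index detected by $A$, or $0$ if there is none. If the component of $A-A^\nu$ in some cell has norm exceeding the tolerance, let $G$ be such a component of least span. Propose $G+G^T$ and stop.*

**Step 4.** *If $\nu=N^k-1$, make no proposal. Otherwise write $\nu+1=\nu[j,i_j+1]$ and choose a gadget $\gamma$ of level $j$. Let $G$ be the element $-\Xi_{\nu+1}$ of the key cell $(\gamma,i_j+1)$. Propose $G+G^T$.*

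Ties are broken in a fixed order.

**Remark 3.6.** The algorithm makes sense for every table, programmable or not. It uses rational arithmetic and does not use $Q$. Once $\nu$ has been found, it uses only the keys $\xi_0,\dots,\xi_{\nu+1}$.

**Lemma 3.7.** *Fix a programmable table and a point $X$ for which Step 3 or Step 4 produces a matrix $G$. With probability at least $1-e^{-N}$ over $Q$,*
$$\langle G,\Psi(A,B)\rangle\le-\tfrac12\eta_0\|G\|.$$

**Proof.** Let $G$ lie in block $(u,v)$. Let $A'$ agree with $A$ on the blocks of span less than $v-u$, and with $A^\nu$ on the others. In block $(u,v)$, words of length at least two involve only blocks of smaller span. Hence
$$\Psi(A,B)_{uv}=\bigl(\Psi(A',B)+A'-A\bigr)_{uv}.$$

The matrix $H=A'-A^\nu$ is within tolerance in every cell. Thus $\|H\|\le N\eta_k\le N^{-3}$ and
$$\|\widehat{A'}_\gamma-a^\nu_{j(\gamma)}\|_{op}\le\eta_{j(\gamma)}+\eta_0\le2\eta_{j(\gamma)}\qquad\text{for all }\gamma.\tag{3.9}$$
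By (2.1) and (3.5),
$$\|\Psi(A',0)+A'\|\le\|(A')^2\|\le2M^{-1/2}\|H\|+\|H\|^2\le2N^{-6}\le\eta_0/16.$$
Lemma 3.4 applies to $A'$. With the stated probability, we obtain
$$\langle G,\Psi(A,B)\rangle\le\langle G,\iota[\Phi_\gamma(A')]-A\rangle+\tfrac18\eta_0\|G\|.\tag{3.10}$$

If $G$ lies in a remainder cell, it is orthogonal to $\iota[\Phi_\gamma(A')]$ and to $A^\nu$. The first term on the right of (3.10) is then $-\|G\|^2\le-\eta_0\|G\|$, and the lemma follows.

Now let $G$ lie in the key cell $(\gamma,i)$ of level $j$, and let $c$ be the component of $A$ there. By (3.9) and Lemma 3.3, the $i$-th block of $\Phi_\gamma(A')$ differs from $\Xi=\Xi_{\nu[j,i]}$ by at most $104R\eta_{j-1}\le\eta_j/8$. Therefore
$$\langle G,\Psi(A,B)\rangle\le\langle G,\Xi-c\rangle+\tfrac14\eta_j\|G\|.$$
There are three cases.

* In Step 3 with $i\le i_j$, we have $G=c-\Xi$, so $\langle G,\Xi-c\rangle\le-\eta_j\|G\|$.
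* In Step 3 with $i>i_j$, we have $G=c$. The index $\nu[j,i]$ exceeds $\nu$, so it is not detected. Hence $\langle G,\Xi-c\rangle\le(\frac14\eta_0-\eta_j)\|G\|$.
* In Step 4, we have $G=-\Xi$ and $\|c\|\le\eta_j$, so $\langle G,\Xi-c\rangle\le(\eta_j-\sqrt2)\|G\|$.

Each case gives the required inequality. □

**Lemma 3.8.** *Fix a programmable table and a point $X$ at which there is a proposal. With probability at least $1-e^{-N}$ over $Q$, the proposal is a $3\varepsilon$-cut at $X$ for $P$.*

**Proof.** *Step 1.* The function $\varphi(X)=\operatorname{tr}(X+X^{-1})-2n$ is geodesically convex, since along a geodesic the trace is a positive combination of exponentials. Its Euclidean gradient is $G=I-X^{-2}$. Computing with eigenvalues gives
$$\varphi(X)\ge\frac{\|X-I\|^2}{1+\|X-I\|}\ge\frac1{72},\qquad|G|_X^2=\|X-X^{-1}\|^2\le\varphi(X)(\varphi(X)+4).$$
Since $\varphi(P)\le1/144$, we get
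$$\langle G,F(X,P)\rangle\le\varphi(P)-\varphi(X)\le-\varphi(X)/2\le-|G|_X/34.$$

In the remaining cases $\|X-I\|\le\frac18$, so $|\cdot|_X\le\frac98\|\cdot\|$.

*Step 2.* Put $\alpha=\|X-I\|_\tau$. Then $2^{-\ell-3}\le\alpha\le\frac18$, and $\|P-I\|_\tau\le\sqrt2\|B\|/\theta\le\alpha/8$. By Lemma 2.2, the proposal $G$ satisfies
$$\langle G,F(X,P)\rangle\le-\alpha^2+\alpha^2/8+\alpha(9\alpha/8)^2\le-\alpha^2/2.$$
Also $\|G\|\le t^{-\ell}\alpha$. Thus $G$ is a cut with margin at least $\frac49\alpha t^\ell\ge3\varepsilon$.

*Steps 3 and 4.* Here both $\|X-I\|_{\theta t}$ and $\|P-I\|_{\theta t}$ are at most $\frac18$. Let $G$ lie in block $(u,v)$. Expand $F(X,P)_{uv}$ in words as in Lemma 2.2, and expand each word as a sum over paths of positions from $u$ to $v$.

The strictly increasing paths contribute exactly $t^{v-u}\Psi(A,B)_{uv}$. Along any other path, the weights $\omega$ sum to at least $v-u+1$. By Lemma 2.2(2), these other paths together contribute at most $(\theta t)^{v-u+1}$ in norm. Hence
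$$\|t^{-(v-u)}F(X,P)_{uv}-\Psi(A,B)_{uv}\|\le\theta^Nt=\theta^{-1}\le\eta_0/4.$$
On the event of Lemma 3.7,
$$\langle G+G^T,F(X,P)\rangle\le-\tfrac12\eta_0t^\ell\|G\|.$$
Since $|G+G^T|_X\le2\|G\|$ and $\eta_0t^\ell/4\ge3\varepsilon$, the proof is complete. □

For a programmable table and a given $Q$, we now define the oracle $\mathcal O_Q$. If the proposal at $X$ exists and is a $3\varepsilon$-cut, the oracle returns it. Otherwise it accepts if $d(X,P)\le2\varepsilon$. In the remaining case it returns a rational symmetric $G$ with
$$|G+X^{-1}F(X,P)X^{-1}|_X\le d(X,P)/4.$$
Such a $G$ is an $\varepsilon$-cut and can be chosen of polynomial length. Thus $\mathcal O_Q$ is admissible for $\mathrm{LOC}(n,\varepsilon)$, for every $Q$.

## 4. Lower bounds

The following reduction is unconditional.

**Proposition 4.1.** *Let $n,\varepsilon$ be as in Section 3, and suppose that a machine solves $\mathrm{LOC}(n,\varepsilon)$ within $N^k-2$ steps. Then there is a randomized test, running in time $N^{O(k)}$, which outputs $1$ with probability at least $0.6$ on every programmable table, and with probability at most $0.1$ on a uniformly random table.*

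**Proof.** Let the machine submit its output as a final query, so that it makes at most $N^k-1$ queries. The test simulates it for the allotted time and answers each query with the proposal of Algorithm 3.5. It outputs $1$ exactly when some query has no proposal.

Suppose that the table is programmable, and fix the random bits of the machine. The simulated run does not depend on $Q$. By Lemma 3.8, with probability at least $1-N^ke^{-N}$ over $Q$, all its proposals are $3\varepsilon$-cuts. If this happens and the test outputs $0$, the simulated run is also the run with oracle $\mathcal O_Q$. That run fails, because its output admits a $3\varepsilon$-cut. Averaging over $Q$ and the random bits, we see that the test outputs $1$ with probability at least $\frac23-N^ke^{-N}$.

Suppose instead that the table is random. Consider a modified simulation in which, at the $h$-th query, only indices less than $h$ are examined for detection. By Remark 3.6, its $h$-th query depends only on the random bits and on $\xi_0,\dots,\xi_{h-1}$.

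For a fixed matrix $c$ and an independent random key, Hoeffding's inequality gives
$$\Pr\bigl(\langle c,\Xi_\mu\rangle>\tfrac14\eta_0\|c\|\bigr)\le e^{-m\eta_0^2/64}=e^{-N^2/64}.$$
Hence, with probability at least $1-N^{2k+2}e^{-N^2/64}$, there is no $h$ for which the $h$-th query detects an index $\mu\ge h$. In that event the two simulations coincide. Every stage that occurs is then less than $N^k-1$, so the test outputs $0$.

By (3.1), $k\le\log_2N$. Both error terms are therefore less than $0.05$ for large $N$. □

Write $L=n\log_2(1/\varepsilon)$.

**Theorem 4.2.**

1. *Under (H1), no randomized Turing machine solves $\mathrm{LOC}(n,\varepsilon)$ in time polynomial in $L$.*
2. *Under (H2), none solves it in time $L^{o(\log L/\log\log L)}$.*

**Proof.** The instances of Section 3 satisfy $N\le L\le N^{c_2}$, where $c_2$ is an absolute constant. In particular, $c_2$ does not depend on $k$.

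Let the functions $g_z$ have circuits of depth at most $c_0\log_2\lambda$, where $c_0$ is an integer. Provided that $(k+12)\log_2N\le\lambda$, define a table by
$$(\xi_\nu)_c=m^{-1/2}(-1)^{g_z(\nu,\,c-1)},$$
with the arguments written in binary and padded with zeros. In Proposition 2.4, each factor depends on at most one digit of $\nu$. Inserting identity factors makes the order of reading cyclic. Thus the table is programmable with $R=k\lambda^{2c_0}$. A uniformly random function in place of $g_z$ gives a uniformly random table.

1) Suppose that the running time is at most $L^C$ for large $L$. Fix $k>c_2C+1$, and let $N$ be the least power of two satisfying (3.1). Then $N$ is polynomial in $\lambda$, and all the conditions above hold for large $\lambda$. The test of Proposition 4.1 runs in time polynomial in $\lambda$ and has advantage at least $1/2$. This contradicts (H1).

2) Let $N$ be the largest power of two with $(\log_2N)^3\le\lambda^\delta$, and put $k=\lfloor c\log N/\log\log N\rfloor$. Since $R=(\log N)^{O(1)}$, condition (3.1) holds if the constant $c>0$ is small enough. For large $\lambda$, we have $(k+12)\log_2N\le\lambda$, and the assumed running time is less than $N^k-2$. The test runs in time $N^{O(k)}\le2^{\lambda^\delta}$, contradicting (H2). □

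The same bounds therefore apply to solving equilibrium problems on $\mathcal P_n$ to within distance $\varepsilon$, when $K$ is accessed only through a weak separation oracle. This is so even for $f(X,Y)=d^2(I,Y)-d^2(I,X)$, which satisfies conditions (C1)–(C4) of [1] and whose solution is the projection of $I$ onto $K$.

We next fix the feasible set. Let
$$\mathcal C=\{X\in\mathcal P_n:\ \tfrac12I\preceq X\preceq2I\},$$
which is compact and geodesically convex. In the problem $\mathrm{VI}(n,\varepsilon)$, an oracle evaluates a vector field $V(X)=X\Omega(X)X$ on $\mathcal C$. The map $\Omega$ is bounded by one and is $1$-Lipschitz in the Frobenius norm. It is promised that there is a *Minty solution*, that is, a point $P\in\mathcal C$ with
$$\langle V(X),\exp_X^{-1}P\rangle_X\le0\qquad\forall X\in\mathcal C.$$
The task is to find $X\in\mathcal C$ with $\langle V(X),\exp_X^{-1}Y\rangle_X\ge-\varepsilon$ for all $Y\in\mathcal C$. With the Euclidean metric in place of the affine-invariant one, this takes polynomial time [2, Theorem 1.5].

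**Theorem 4.3.** *Under (H1), no randomized Turing machine solves $\mathrm{VI}(n,\varepsilon)$ in time polynomial in $L$. Under (H2), none solves it in time $L^{o(\log L/\log\log L)}$.*

**Proof.** Take an instance of $\mathrm{LOC}(n,\varepsilon)$ with $\varepsilon\le1$. Its hidden point $P$ lies in $\mathcal C$. By (2.1), the map $F(\cdot,P)$ is Lipschitz in the Frobenius norm on
$$\mathcal C'=\{X:\ \tfrac13I\preceq X\preceq3I\},$$
with an absolute constant $c_3\ge1$.

Let $h$ be the largest power of two not exceeding $\varepsilon/(12c_3n^2)$. Use the entries on and above the diagonal as coordinates, and take the Freudenthal triangulation [16] of the grid of mesh $h$. For $X\in\mathcal C$, a simplex containing $X$ and its barycentric coordinates are found by sorting. Its at most $n^2+1$ vertices lie within Frobenius distance $nh$ of $X$, and hence in $\mathcal C'$.

At a vertex $Y$, put $\Omega_0(Y)=0$ if the oracle accepts $Y$. If it returns a cut $G$, put $\Omega_0(Y)=G/\max_{a,b}|G_{ab}|$. In the second case $1\le\|\Omega_0(Y)\|\le n$, so for every $X\in\mathcal C$ in a simplex with vertex $Y$,
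$$\langle\Omega_0(Y),F(X,P)\rangle\le-\varepsilon/3+c_3n^2h\le-\varepsilon/4.\tag{4.1}$$

Extend $\Omega_0$ affinely to each simplex. On a Freudenthal simplex, every partial derivative is a difference of two vertex values divided by $h$. Hence $\Omega=h\Omega_0/(2n^2)$ is $1$-Lipschitz and bounded by one on $\mathcal C$. By (4.1), $P$ is a Minty solution of the resulting field. Each evaluation of the field needs at most $n^2+1$ calls to the given oracle.

Put $\varepsilon'=h\varepsilon/(10n^2)$. If no vertex of a simplex containing $X$ is accepted, then (4.1) gives $\langle\Omega(X),F(X,P)\rangle<-\varepsilon'$. Thus a simplex containing a solution of $\mathrm{VI}(n,\varepsilon')$ has an accepted vertex, and that vertex solves $\mathrm{LOC}(n,\varepsilon)$. Since $\log(1/\varepsilon')=O(\log(n/\varepsilon))$, both statements follow from Theorem 4.2. □
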